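# On the unsolvability of global minimization for weighted trigonometric polynomials in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization over the plane of $(1+x^2+y^2)T(x,y)$, where $T$ is a finite sum of terms $c\cos(ax+by)$ with $c$ rational and $a,b$ in a fixed totally real number field of sufficiently large degree. We prove that the finite infima of these functions are exactly the nonnegative right recursively enumerable real numbers. In particular, a single function of this form has an uncomputable infimum. No algorithm approximates the infimum within a constant factor, and on a box given in binary such approximation is NP-hard. The weight may be replaced by any positive rational power of itself, provided the field is chosen to suit the exponent. In contrast, for algebraic data the infimum is computable in every dimension if the sinusoids are multiplied only by polynomials of degree at most one. The case of one variable is not settled.

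**Key Words:** Unconstrained global minimization, undecidability, trigonometric polynomial, algebraic unit, box constraint.

## 1 Introduction

Most global minimization methods search a bounded region that is assumed to contain the solution. The globally convexized filled function method of Ge and Qin [4] is one example. Zhu [16] supported working on a box by showing that the unconstrained problem is undecidable. His proof attaches to a Diophantine equation $P=0$ the objective function

$$P(x_1,\dots,x_n)^2+\sum_{i=1}^n\sin^2\pi x_i .$$

This leaves open how simple an objective function can be while the problem remains unsolvable.

Earlier results of this kind go back to Richardson [12] and fall into two groups; see the survey [11]. In the first group the sines have linear arguments, as above. The number of real variables and the degree of the polynomial part are then inherited from the Diophantine equation. The smallest published number of integer unknowns that we know of is five, due to Sun and Xie (see [13, Sections 1 and 2]). In the second group there is one real variable, but the sines are nested [7, 15]. For example, Laczkovich [7] uses the ring generated by $x$, $\sin x^n$ and $\sin(x\sin x^n)$. For one variable and linear arguments with algebraic frequencies, deciding the existence of a zero is a case of the Continuous Skolem Problem [2]. We know of no earlier undecidability result for two variables and linear arguments.

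In this paper we show that two variables, linear arguments and the single polynomial factor $1+x^2+y^2$ are enough. The price is that the frequencies come from a totally real number field of large degree, whereas Zhu uses one frequency per variable. Within this class we determine all possible optimal values. The answer has the same form as the description of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [6], although the proofs are unrelated.

The idea is as follows. If the numbers $\omega_i$ form a suitable basis of the field, then the phases $\omega_i y$ are all near multiples of $2\pi$ exactly when $y/2\pi$ is near an algebraic integer whose other conjugates are small. Producing such approximations from units is classical; see Cassels and Swinnerton-Dyer [1] and Peck [10]. Every algebraic integer $\beta$ is the quotient $(\beta\varepsilon)/\varepsilon$ of two such numbers, with $\varepsilon$ a unit. Hence two real variables can carry the many integer coordinates of $\beta$. We show that a trigonometric polynomial can carry out this division and test the result.

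Section 2 states the problem and the facts we use about Diophantine equations. Section 3 contains the lemmas on number fields. In Section 4 we construct the objective functions and estimate them from both sides. Section 5 gives the main results, Theorems 5–7. Section 6 shows that neither the degree of the factor nor the irrationality of the frequencies can be given up.

## 2 The problem and its Diophantine source

Let $K\subset\mathbb R$ be a totally real number field of degree $d+1$, and let $s$ be a positive rational number.

**Definition 1** A *cosine polynomial over $K$* is a finite sum $T(x,y)=\sum_j c_j\cos(a_jx+b_jy)$ with $c_j\in\mathbb Q$ and $a_j,b_j\in K$.

These functions form a ring. We consider

$$(P)\quad\begin{cases}\min & f(x,y)=(1+x^2+y^2)^s\,T(x,y)\\ \ s.t. & (x,y)\in\mathbb R^2 .\end{cases}$$

The main case is $s=1$. The decision problem of [16] becomes the following.

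**Problem 1** Given $T$ and a rational number $B$, is there a point with $f(x,y)\le B$?

We write r.e. for recursively enumerable. A real number $\xi$ is *right r.e.* if the set of rational numbers greater than $\xi$ is r.e. We use two known theorems. The first is the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form.

**Theorem 1** ([9]) There is a polynomial $U$ with integer coefficients such that every r.e. set $\mathcal A\subseteq\mathbb N^3$ equals $\{a\in\mathbb N^3:\exists w\in\mathbb N^\nu\ U(m,a,w)=0\}$ for some $m\in\mathbb N$. Here $\nu$ is fixed.

**Theorem 2** ([8]; see [3, Problem AN8]) Given positive integers $A,B,C$ in binary, it is NP-complete to decide whether $A\xi^2+B\eta=C$ has a solution in positive integers.

**Lemma 1** There are absolute constants $r\ge3$ and $D\ge2$ with the following properties.

(1) Let $\mathcal A\subseteq\mathbb N^3$ be an r.e. set whose triples have positive third coordinate. Then there is $P\in\mathbb Z[X_1,\dots,X_r]$ of degree at most $D$ such that

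$$\{(a_1,a_2,P(a)):a\in\mathbb Z^r,\ P(a)\ge1\}=\mathcal A .$$

(2) There is an NP-hard set $\mathcal S_0$ of positive integers such that, for $\mathcal A=\{(0,1,k):k\in\mathcal S_0\}$, the polynomial $P$ can be chosen so that every $k\in\mathcal S_0$ equals $P(a)$ for some $a$ with $\max|a_i|\le k$.

**Proof.** By Theorem 1 and the four squares theorem, there is an integer polynomial $P_0$ whose integer zeros project onto $\mathcal A$ in the first three coordinates. Its degree and number of variables are bounded independently of $\mathcal A$. Put $P=X_3-(1+X_3^2)P_0^2$. Then $P(a)=a_3$ if $P_0(a)=0$, and $P(a)<0$ otherwise. This proves (1).

For (2), the map $c(i,j)=(i+j)^2+i$ is injective on $\mathbb N^2$, and $c(i,j)\ge\max(i,j)$. Let $\mathcal S_0$ consist of the codes $c(A,c(B,C))$ of the solvable instances in Theorem 2. Take

$$P_0=X_1^2+(X_2-1)^2+\big(X_3-c(A,c(B,C))\big)^2+(A\xi^2+B\eta-C)^2,$$

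where each of $A,B,C,\xi,\eta$ is replaced by one plus a sum of four new squares. In a solution with code $k$, these five numbers are at most $k$. Finally, enlarge $r$ and $D$ to cover this polynomial. □

Throughout Sections 3–5 we put $\rho=r+2$ and make the following assumption.

**Assumption 1** The number $p=sd$ is an integer, $d\ge r+3$, and $p\ge2\rho D+4+1/s$.

**Example 1** For $s=1$, Assumption 1 holds for every totally real field whose degree exceeds an absolute constant. One may take $K=\mathbb Q(\sqrt2,\sqrt3,\sqrt5,\dots)$ with sufficiently many primes. Real cyclotomic fields have subfields of every degree, so suitable fields exist for every rational $s>0$. □

## 3 Some properties of totally real fields

We identify $\alpha\in K$ with the vector $(\alpha_0,\dots,\alpha_d)\in E=\mathbb R^{d+1}$ of its conjugates, where $\alpha_0$ is the number $\alpha$ itself. We give $E$ the componentwise product, the Euclidean inner product and the norm $|\cdot|$. Put

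$$\operatorname{Tr}w=\sum_jw_j,\qquad N(w)=\prod_jw_j,\qquad e=(1,0,\dots,0).$$

The ring of integers $\mathcal O$ of $K$ is a lattice in $E$. Choose a basis $\lambda_0=1,\lambda_1,\dots,\lambda_d$ of $\mathcal O$, and let $\mu_0,\dots,\mu_d\in K$ be the dual basis. We write $w^{(i)}=\langle w,\mu_i\rangle$ for the coordinates of $w$ in the basis $(\lambda_i)$. In these coordinates the product, the inner product, $\operatorname{Tr}$ and $N$ are given by polynomials with integer coefficients.

The coordinate $\omega_i=e^{(i)}$ is $\mu_i$ regarded as a real number, so it is a nonzero element of $K$. Let

$$W=\operatorname{span}_{\mathbb R}(\lambda_0,\dots,\lambda_{r+1}).$$

Then $\dim W=\rho$. Since $d\ge r+3$, we have $b^{(d-1)}=b^{(d)}=0$ for all $b\in W$. In particular $e\notin W$. Constants in this section depend only on the field, the basis, $r$, $p$ and the indicated parameters.

The first lemma is a standard consequence of Dirichlet's unit theorem.

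**Lemma 2** For every $\delta>0$ there is $C_\delta$ with the following property. For every $Y\ge1$ there is a totally positive unit $\varepsilon$ such that

$$Y\le\varepsilon_0\le C_\delta Y,\qquad|\varepsilon_j\varepsilon_0^{1/d}-1|\le\delta\quad(1\le j\le d).$$

**Proof.** The componentwise logarithms of the totally positive units form a full lattice $\Lambda$ in the hyperplane $\operatorname{Tr}w=0$. This hyperplane contains $z=(1,-1/d,\dots,-1/d)$, and its quotient by $\Lambda$ is compact. So for $0<\delta'<1$ there are finitely many real numbers $t_i$ such that every point $tz$ is within $\delta'$ of some $t_iz+\Lambda$.

Take $t=\log Y+1+\max t_i$. We obtain an index $i$ and a totally positive unit with $|\log\varepsilon-(t-t_i)z|\le\delta'$. Then

$$0\le\log(\varepsilon_0/Y)\le2+\max t_i-\min t_i,\qquad|\log\varepsilon_j+d^{-1}\log\varepsilon_0|\le2\delta'.$$

It remains to choose $\delta'$ small. □

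The next lemma is a form of Liouville's inequality. It recovers the component $\beta_0$, which the phases do not show.

**Lemma 3** There are $c,C>0$ with the following property. If $\beta\in\mathcal O$ and $b\in W$ satisfy $|\beta_j-b_j|\le\eta$ for $1\le j\le d$, and if $\eta|\beta|^d\le c$, then $|\beta-b|\le C\eta$.

**Proof.** Put $\tau=\beta_0-b_0$. Then $\beta-b=\tau e+O(\eta)$, so $\beta^{(i)}=\tau\omega_i+O(\eta)$ for $i=d-1,d$. Hence the element

$$\gamma=\beta^{(d)}\mu_{d-1}-\beta^{(d-1)}\mu_d\in K$$

satisfies $\gamma_0=O(\eta)$ and $|\gamma|=O(|\beta|)$. Thus $N(\gamma)=O(\eta|\beta|^d)$. A fixed positive integer multiple of $\gamma$ lies in $\mathcal O$, so $\gamma=0$ if $c$ is small enough. It follows that $\beta^{(d)}=0$, and therefore $\tau=O(\eta)$. □

To divide $u\in E$ by $v\in E$, we minimize $|u-bv|$ over $b\in W$ and clear denominators. Define

$$G(v)=\big(\langle\lambda_iv,\lambda_lv\rangle\big)_{0\le i,l\le r+1},\qquad\Delta=\det G(v),$$

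$$(n_0,\dots,n_{r+1})^{T}=\operatorname{adj}G(v)\cdot\big(\langle\lambda_iv,u\rangle\big)_{0\le i\le r+1},\qquad R=\Delta u-\Big(\sum_in_i\lambda_i\Big)v .$$

These are polynomials with integer coefficients in the coordinates of $u$ and $v$. The polynomials $\Delta$ and $n_i$ are homogeneous of degree $2\rho$, and $R$ is homogeneous of degree $2\rho+1$.

**Lemma 4** (1) If $u=bv$ with $b\in W$, then $n_i=\Delta b^{(i)}$ for all $i$.

(2) For every $c_0>0$ there is $c>0$ such that, if $h>0$ and $|v_j|\ge c_0h$ for $1\le j\le d$, then $\Delta\ge ch^{2\rho}$.

**Proof.** Part (1) follows from $\operatorname{adj}G\cdot G=\Delta I$. For (2), the map $w\mapsto(w_1,\dots,w_d)$ is injective on $W$, because $e\notin W$. So for $w\in W$,

$$|wv|^2\ge c_0^2h^2\sum_{j\ge1}w_j^2\ge c'h^2\sum_i(w^{(i)})^2 .$$

Hence every eigenvalue of $G(v)$ is at least $c'h^2$. □

The direction of $v$ will be used to prescribe the optimal value. Put

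$$\theta(v)=\frac{(\operatorname{Tr}v)^2}{|v|^2}\quad(v\ne0),\qquad\varphi(t)=\theta(t,1,\dots,1)=\frac{(t+d)^2}{t^2+d}.$$

The derivative $\varphi'(t)=2d(t+d)(1-t)/(t^2+d)^2$ is bounded below by some $c_\varphi>0$ on $[-\frac14,\frac34]$.

**Lemma 5** Let $t\in[0,\frac12]$.

(1) If $v_1\cdots v_d\ne0$, $\eta\ge0$ and $\theta(v)\ge\varphi(t)-\eta$, then

$$|v|^2\ge(d+t^2-\eta/c_\varphi)\,|v_1\cdots v_d|^{2/d}.$$

(2) For every $\delta\in(0,\frac14)$ there is $\delta'\in(0,\delta]$, independent of $t$, with the following property. If $|w_j-1|\le\delta'$ for $1\le j\le d$, then some $w_0\in[t-\delta,t+\delta]$ gives $\theta(w)=\varphi(t)$.

**Proof.** (1) Let $\zeta=(d^{-1}\sum_{j\ge1}v_j^2)^{1/2}$ and $\tau=|v_0|/\zeta$. Then $|v|^2=(d+\tau^2)\zeta^2$ and $|\operatorname{Tr}v|\le(\tau+d)\zeta$. So $\varphi(\tau)\ge\theta(v)\ge\varphi(t)-\eta$. If $\tau<t$, this gives $t^2-\tau^2\le t-\tau\le\eta/c_\varphi$. In all cases $\tau^2\ge t^2-\eta/c_\varphi$. The inequality of arithmetic and geometric means gives $\zeta^2\ge|v_1\cdots v_d|^{2/d}$, and the claim follows.

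(2) We have $\varphi(t-\delta)\le\varphi(t)-c_\varphi\delta$ and $\varphi(t+\delta)\ge\varphi(t)+c_\varphi\delta$. By uniform continuity, if $\delta'$ is small, then $\theta(w)-\varphi(t)$ has opposite signs at $w_0=t-\delta$ and $w_0=t+\delta$. Apply the intermediate value theorem. □

Finally we need three trigonometric functions on $E$. Let $A_p$ be the Taylor polynomial of $\arcsin$ of order $p$ at $0$. It is odd and has rational coefficients. Put

$$J(w)=\sum_{i=0}^dA_p(\sin w^{(i)})\lambda_i,\qquad\psi(w)=\sum_{i=0}^d(1-\cos w^{(i)}).$$

Both functions have period lattice containing $2\pi\mathcal O$. For all $w\in E$ and $\alpha\in\mathcal O$,

$$J(2\pi\alpha+w)=w+O(|w|^{p+1}),\qquad\psi(w)\asymp\operatorname{dist}(w,2\pi\mathcal O)^2.\tag{1}$$

**Lemma 6** For each integer $Q\ge2$ there is a finite sum

$$\chi(w)=\sum_lc_l\cos\Big(Q^{-1}\sum_il_iw^{(i)}\Big),\qquad l\in\mathbb Z^{d+1},\ c_l\in\mathbb Q,$$

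such that for $\alpha\in\mathcal O$ we have $\chi(2\pi\alpha)=0$ if $\gcd(N(\alpha),Q)=1$, and $\chi(2\pi\alpha)=1$ otherwise.

**Proof.** The norm is a homogeneous integer polynomial in the coordinates. So the prescribed values define a function $I$ on $(\mathbb Z/Q\mathbb Z)^{d+1}$ with $I(ma)=I(a)$ whenever $\gcd(m,Q)=1$. Its Fourier coefficients $c_l$ lie in the $Q$-th cyclotomic field and are fixed by the Galois group. Hence they are rational. Take the real part of the Fourier inversion formula, with $l\in\{0,\dots,Q-1\}^{d+1}$. □

## 4 A class of objective functions

**Assumption 2** The polynomial $P\in\mathbb Z[X_1,\dots,X_r]$ has degree at most $D$. Whenever $a\in\mathbb Z^r$ and $P(a)\ge1$, we have $a_2\ge1$ and $0\le a_1/a_2\le\frac12$.

Given such a $P$, define two more integer polynomials in the coordinates of $u$ and $v$:

$$H=\Delta^DP(n_1/\Delta,\dots,n_r/\Delta),\qquad V=(n_1^2+dn_2^2)(\operatorname{Tr}v)^2-(n_1+dn_2)^2|v|^2.$$

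Suppose that $v\ne0$ and that $n_i=\Delta b^{(i)}$ for all $i$, where $b\in W$. If also $b^{(2)}\neq0$, then

$$\begin{aligned}R&=\Delta\,(u-bv),\qquad H=\Delta^DP(b^{(1)},\dots,b^{(r)}),\\ V&=\Delta^2|v|^2\big((b^{(1)})^2+d(b^{(2)})^2\big)\big(\theta(v)-\varphi(b^{(1)}/b^{(2)})\big).\end{aligned}\tag{2}$$

The first two identities do not need $b^{(2)}\ne0$.

Let $Q\ge2$ and $M\ge1$ be integers, and take $\chi$ from Lemma 6. Substitute

$$u=J(xe),\qquad v=J(ye),\qquad\Psi=\psi(xe)+\psi(ye)+\chi(ye)^2,$$

and put

$$T_0=|v|^{2p}+|R|^2+V^2+M\Psi^{p+1},\qquad T_1=H,\qquad T_2=\Delta^D.$$

The coordinates of $xe$ are $\omega_ix$. So each of $T_0,T_1,T_2$ is a rational polynomial in sines and cosines of $\omega_ix/Q$ and $\omega_iy/Q$. Since $J$ is odd, each is unchanged under $(x,y)\mapsto(-x,-y)$. Hence they are cosine polynomials over $K$. For positive integers $k$, define

$$f_k(x,y)=(1+x^2+y^2)^s\big(T_0+(T_1-kT_2)^2\big).\tag{3}$$

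We shall compare $\inf f_k$ with

$$m_k=\inf\{g(a_1/a_2):a\in\mathbb Z^r,\ P(a)=k\},\qquad g(t)=(2\pi)^{2p+2s}(d+t^2)^p,$$

where $\inf\emptyset=+\infty$. The first estimate turns an integer solution into a point where $f_k$ is small.

**Theorem 3** Suppose that Assumptions 1 and 2 hold. For all $Q$, $M$ and $\delta>0$ there is a constant $C$ with the following property. If $a\in\mathbb Z^r$ and $P(a)=k\ge1$, then there is a point with

$$|x|,|y|\le C(1+|a|)^{d(p+D+1)},\qquad f_k(x,y)\le g(a_1/a_2)+\delta .$$

In particular $\inf f_k\le m_k$.

**Proof.** Choose $\delta_1\in(0,\frac14)$ so that, for all $t\in[0,\frac12]$,

$$(2\pi)^{2p+2s}(1+\delta_1^2)^s\big((t+\delta_1)^2+d(1+\delta_1)^2\big)^p\le g(t)+\delta/2 .$$

Let $\delta'$ correspond to $\delta_1$ in Lemma 5(2). Put $t=a_1/a_2$ and $L=1+|a|$. The implied constants below do not depend on $a$ or on the number $Y$.

The real number $\lambda_{r+1}$ is irrational, so finitely many of its multiples are $\delta_1$-dense modulo $1$. Hence there are integers $a_{r+1}=O(1)$ and $a_0=O(L)$ such that

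$$\beta=\sum_{i=0}^{r+1}a_i\lambda_i\in\mathcal O\cap W$$

satisfies $|\beta_0|\le\delta_1$. Also $|\beta|=O(L)$.

Take $\varepsilon$ from Lemma 2 with parameters $\delta'$ and $Y\ge L^d$. Put $h=\varepsilon_0^{-1/d}$, so that $Lh\le1$. Put $w_j=\varepsilon_j/h$ for $j\ge1$, and choose $w_0$ by Lemma 5(2). Define

$$\bar v=-2\pi hw,\qquad\bar u=\beta\bar v,\qquad y=2\pi\varepsilon_0+\bar v_0,\qquad x=\beta_0y .$$

Then $ye=2\pi\varepsilon+\bar v$ and $xe=2\pi\beta\varepsilon+\bar u$. By (1),

$$v-\bar v=O(h^{p+1}),\qquad u-\bar u=O((Lh)^{p+1}).$$

Since $y=2\pi h^{-d}+O(h)$, we have

$$(1+x^2+y^2)^s\le(2\pi)^{2s}h^{-2p}(1+\delta_1^2)^s(1+O(h)).$$

Also $|v|^{2p}=(2\pi h|w|)^{2p}(1+O(h))$. By the choice of $\delta_1$, the term $|v|^{2p}$ contributes at most $g(t)+\delta/2+O(h)$ to $f_k$.

By Lemma 4(1) and (2), the polynomials $R$, $V$ and $H-k\Delta^D$ vanish at $(\bar u,\bar v)$. The points $(u,v)$ and $(\bar u,\bar v)$ lie in a fixed bounded set, and $k=O(L^D)$. So at $(u,v)$ these three polynomials are $O(L^{D+p+1}h^{p+1})$. Moreover $\chi(2\pi\varepsilon)=0$, so $\chi(ye)=O(h)$ and $\Psi=O((Lh)^2)$. Altogether,

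$$f_k(x,y)\le g(t)+\delta/2+O\big(h+L^{2(D+p+1)}h^2\big).$$

Take $Y=C'L^{d(D+p+1)}$ with a large constant $C'$. Then the error term is at most $\delta/2$, and $|x|\le|y|=O(Y)$. □

The second estimate shows that $f_k$ takes no other small values.

**Theorem 4** Suppose that Assumptions 1 and 2 hold. For every $\Gamma\ge1$ there are $Q$ and $M$ such that

$$f_k(x,y)\ge\min\{\Gamma,m_k\}$$

for all $k\ge1$ and all $(x,y)\in\mathbb R^2$. Moreover $f_k(0,0)\ge\Gamma$.

**Proof.** Take $Q=(\lceil\Gamma^{1/(2s)}\rceil+1)!$. Write

$$h=(1+x^2+y^2)^{-1/(2d)},$$

so that the weight in (3) equals $h^{-2p}$. In Steps 1–3 we assume that $f_k(x,y)<\Gamma$ and that $h<h_0$ for a sufficiently small $h_0\in(0,1)$. The number $h_0$ and all implied constants are independent of $k$, $x$, $y$ and $M\ge1$.

All terms in (3) are nonnegative. Therefore

$$|v|\le\Gamma^{1/(2p)}h,\qquad R,\ V,\ H-k\Delta^D=O(h^p),\qquad\Psi=O(h^{2p/(p+1)}).\tag{4}$$

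*Step 1. The variable $y$ determines a unit.* Write

$$xe=2\pi\alpha+\bar u,\qquad ye=2\pi\varepsilon+\bar v,$$

where $2\pi\alpha$ and $2\pi\varepsilon$ are nearest points of $2\pi\mathcal O$. For $j\ge1$ we have $\bar u_j=-2\pi\alpha_j$ and $\bar v_j=-2\pi\varepsilon_j$.

By (1) and (4), the quantities $\bar u$, $\bar v$ and $\chi(ye)$ are $O(h^{p/(p+1)})$. As $v=\bar v+O(|\bar v|^{p+1})$, it follows that $|\bar v|\le2|v|\le2\Gamma^{1/(2p)}h$. Thus

$$u-\bar u=O(h^p),\qquad v-\bar v=O(h^{p+1}).\tag{5}$$

Since $|x|,|y|\le h^{-d}$, we also obtain

$$|\alpha_0|,|\varepsilon_0|\le h^{-d},\qquad|\varepsilon_j|\le\Gamma^{1/(2p)}h\quad(j\ge1).\tag{6}$$

So $|N(\varepsilon)|\le\Gamma^{1/(2s)}$.

The function $\chi$ is Lipschitz, so $|\chi(2\pi\varepsilon)|<1$. By Lemma 6, $N(\varepsilon)$ is prime to $Q$. The choice of $Q$ now forces $N(\varepsilon)=\pm1$, so $\varepsilon$ is a unit. The product of the $|\varepsilon_j|$ is $1$, and the product of their upper bounds in (6) is a constant. Hence each bound is attained up to a constant factor. With (5) this gives

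$$|\varepsilon_0|\asymp h^{-d},\qquad|\bar v_j|\asymp|v_j|\asymp h\quad(j\ge1).\tag{7}$$

*Step 2. The quotient solves the equation.* Let $\beta=\alpha/\varepsilon\in\mathcal O$. By (6) and (7), $\beta_0=O(1)$. For $j\ge1$ we have $\beta_j=\bar u_j/\bar v_j$. Thus

$$|\beta|=O(h^{-1/(p+1)}).$$

By Lemma 4(2), $\Delta\ge ch^{2\rho}$. Put $b=\sum_i(n_i/\Delta)\lambda_i\in W$. By (2) and (4), $u-bv=O(h^{p-2\rho})$. By (5), for $j\ge1$,

$$u_j-\beta_jv_j=(u_j-\bar u_j)-\beta_j(v_j-\bar v_j)=O(h^p).$$

Subtracting and dividing by $v_j$, we get

$$\beta_j-b_j=O(\eta)\quad(j\ge1),\qquad\text{where }\eta=h^{p-2\rho-1}.$$

Since $d/(p+1)<1/s$, Assumption 1 gives $\eta|\beta|^d=O(h)$. Lemma 3 therefore yields $\beta-b=O(\eta)$.

Let $a=(\beta^{(1)},\dots,\beta^{(r)})\in\mathbb Z^r$ and $b'=(b^{(1)},\dots,b^{(r)})$. The mean value theorem gives

$$P(a)-P(b')=O\big(\eta h^{-(D-1)/(p+1)}\big)=O(h).$$

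By (2) and (4), $P(b')-k=O(h^{p-2\rho D})=O(h)$. As $P(a)$ and $k$ are integers, $P(a)=k$.

*Step 3. The value is at least $m_k$.* By Assumption 2, $a_2\ge1$ and $t=a_1/a_2\in[0,\frac12]$. Hence $b^{(2)}\ge\frac12$ and $b^{(1)}/b^{(2)}=t+O(\eta)$. The third identity in (2), together with (4) and (7), gives

$$\theta(v)=\varphi(t)+O(\eta+h^{p-4\rho-2})=\varphi(t)+O(h^2).$$

By (5) and (7), $v_j=-2\pi\varepsilon_j(1+O(h^p))$ for $j\ge1$. Also $|\varepsilon_1\cdots\varepsilon_d|=|\varepsilon_0|^{-1}$. So Lemma 5(1) gives

$$|v|^{2p}\ge(2\pi)^{2p}(d+t^2)^p|\varepsilon_0|^{-2s}(1-O(h^2)).$$

On the other hand,

$$h^{-2p}\ge|y|^{2s}\ge(2\pi|\varepsilon_0|)^{2s}(1-O(h^2)).$$

Therefore $h^{-2p}|v|^{2p}\ge g(t)-C_1h^2$. By (1) and (7), $\Psi\ge\psi(ye)\ge ch^2$, so $h^{-2p}\Psi^{p+1}\ge c_1h^2$ with $c_1>0$. If $M\ge C_1/c_1$, we conclude that

$$f_k(x,y)\ge g(t)\ge m_k .$$

*Step 4. The remaining points.* The function $\Psi$ has no zero. Indeed, $\psi(ye)=0$ means that $ye=2\pi\varepsilon$ for some $\varepsilon\in\mathcal O$. Then $\varepsilon_1=0$, so $\varepsilon=0$ and $\chi(ye)=1$.

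The set $\{h\ge h_0\}$ is a closed disk about the origin, and neither this disk nor $\Psi$ depends on $M$. Increase $M$ until $M\Psi^{p+1}\ge\Gamma$ on the disk. Then $f_k\ge\Gamma$ there for every $k$. □

## 5 Unsolvability and complexity of the problem

### 5.1 The unconstrained problem

Write $X(\ell)=[-\ell,\ell]^2$. For an integer $\ell$, the minimum of an objective function of problem (P) on $X(\ell)$ can be computed to any accuracy, using a Lipschitz constant and a grid.

**Theorem 5** Suppose that Assumption 1 holds. Let $\mathcal S$ be an r.e. set of positive integers, and let $\Gamma>1$. There are cosine polynomials $T_0\ge0$, $T_1$, $T_2$ over $K$ such that the functions $f_k$ given by (3) satisfy

$$\inf_{\mathbb R^2}f_k<1\ \text{ if }k\in\mathcal S,\qquad\inf_{\mathbb R^2}f_k\ge\Gamma\ \text{ if }k\notin\mathcal S.$$

Moreover $f_k(0,0)\ge\Gamma$ for every $k$.

**Proof.** Apply Lemma 1(1) to $\{(0,1,k):k\in\mathcal S\}$. The resulting $P$ satisfies Assumption 2. We have $m_k=g(0)$ for $k\in\mathcal S$, and $m_k=+\infty$ otherwise. Choose a positive integer $q$ with $q^2>g(0)$. Apply Theorem 4 with $q^2\Gamma$ in place of $\Gamma$, and then Theorem 3. Finally divide $T_0$ by $q^2$, and divide $T_1$ and $T_2$ by $q$. □

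In this family the frequencies lie in a fixed finite set. The input $k$ enters only through the rational coefficients.

**Corollary 1** Under Assumption 1, the following statements hold for problem (P).

(1) Problem 1 is undecidable, even for $B=1$ and $T\ge0$. So is the existence of a solution of $f(x,y)=1$.

(2) Even for $T\ge0$, no algorithm approximates $\inf f$ within a fixed factor or within a fixed additive error.

(3) Even for $T\ge0$, no algorithm computes an integer $\ell$ with $\min_{X(\ell)}f\le\inf f+1$.

**Proof.** Take $\mathcal S$ nonrecursive in Theorem 5. Each of the two questions in (1) has a positive answer exactly when $k\in\mathcal S$; for the second, use the intermediate value theorem. For a factor or an error $\gamma\ge1$ in (2), take $\Gamma>(1+\gamma)^2$. The approximation would then decide $\mathcal S$. For (3), take $\Gamma=3$. The minimum on $X(\ell)$ would be less than $2$ for $k\in\mathcal S$, and at least $3$ otherwise. □

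For $s=1$, part (1) shows that the two-variable analogue of the Continuous Skolem Problem is undecidable for algebraic data. We next determine all possible optimal values.

**Theorem 6** Suppose that Assumption 1 holds. A real number $\xi$ is the infimum of problem (P) for some cosine polynomial $T$ over $K$ if and only if $\xi\ge0$ and $\xi$ is right r.e.

**Proof.** Suppose that $\xi=\inf f$ is finite. If $T$ took a value $-c<0$, then by almost periodicity it would be below $-c/2$ at arbitrarily distant points. This would give $\inf f=-\infty$. So $\xi\ge0$. A rational number exceeds $\xi$ exactly when it exceeds the value of $f$ at some rational point, and this is an r.e. condition.

Conversely, $\xi=0$ is given by $T=0$. Let $\xi>0$ be right r.e. Choose a rational $c>0$ with $c\,g(0)<\xi<c\,g(\frac12)$. The set

$$\mathcal A=\{(i,j,1)\in\mathbb N^3:\ j\ge1,\ 2i\le j,\ c\,g(i/j)>\xi\}$$

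is r.e. Indeed, $g(i/j)$ is computable, and the last condition says that some rational number lies strictly between $\xi$ and $c\,g(i/j)$.

Lemma 1(1) gives a polynomial $P$ that satisfies Assumption 2. Since $g$ is continuous and increasing on $[0,\frac12]$, we have $m_1=\xi/c$. Take $\Gamma>\max\{1,\xi/c\}$ in Theorem 4. Together with Theorem 3, this gives $\inf f_1=\xi/c$. So $T=c\,(T_0+(T_1-T_2)^2)$ has the required property. □

**Corollary 2** Under Assumption 1, there is a single objective function $f$ of problem (P) whose infimum is finite and uncomputable. For this function, no computable sequence of positive integers $\ell_n$ satisfies $\min_{X(\ell_n)}f\le\inf f+1/n$ for all $n$.

**Proof.** For a nonrecursive r.e. set $\mathcal S$, the number $1-\sum_{k\in\mathcal S}4^{-k}$ is positive, right r.e. and uncomputable. Apply Theorem 6. A sequence $\ell_n$ as in the statement would allow us to compute this number. □

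### 5.2 The box constrained problem

A box makes approximation possible, as in the algorithm of [16]. The size bound in Theorem 3 shows that the problem nevertheless remains hard in two variables.

**Theorem 7** Suppose that Assumption 1 holds, and let $\Gamma>1$. There are fixed cosine polynomials $T_0\ge0$, $T_1$, $T_2$ over $K$ and a positive integer $c$ with the following property. Given $k$ in binary, it is NP-hard to distinguish between

$$\min_{X((k+1)^c)}f_k<1\qquad\text{and}\qquad\min_{X((k+1)^c)}f_k\ge\Gamma .$$

**Proof.** Repeat the proof of Theorem 5 with the set $\mathcal S_0$ and the polynomial of Lemma 1(2). If $k\notin\mathcal S_0$, then $f_k\ge\Gamma$ everywhere. If $k\in\mathcal S_0$, then $P(a)=k$ for some $a$ with $|a|\le\sqrt r\,k$. Apply Theorem 3 with $\delta=(q^2-g(0))/2$. After scaling, it gives a point with $f_k<1$ and

$$|x|,|y|\le C(1+\sqrt r\,k)^{d(p+D+1)}\le(k+1)^c$$

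for a suitable constant $c$. □

## 6 Solvable cases

The following theorem combines the classical theorems of Kronecker [5] and Tarski [14]. We include it to show where the preceding results stop. Here a trigonometric polynomial on $\mathbb R^n$ is a finite sum of terms $c\cos(\nu\cdot x)$ and $c\sin(\nu\cdot x)$, with $c$ and the entries of $\nu$ real algebraic.

**Theorem 8** Let $n\ge1$, and let $T_0,\dots,T_n$ be trigonometric polynomials on $\mathbb R^n$.

(1) The infimum of $T_0+x_1T_1+\dots+x_nT_n$ is $-\infty$ or a real algebraic number, and it can be computed exactly.

(2) Suppose that $T_0$ has rational frequencies and $s>0$ is rational. Then one can decide whether $(1+|x|^2)^sT_0$ is bounded below, and if so compute its infimum to any accuracy.

**Proof.** (1) By linear algebra in a number field, compute a $\mathbb Z$-basis $\nu_1,\dots,\nu_m$ of the group generated by all frequencies. Each $T_i$ is a polynomial in the functions $\cos(\nu_l\cdot x)$ and $\sin(\nu_l\cdot x)$. By Kronecker's theorem, the phases $(\nu_l\cdot x)_l$ are dense in the $m$-dimensional torus. So Tarski's decision procedure computes $\inf T_0$, which is algebraic. It also decides whether $\mathbf T=(T_1,\dots,T_n)$ vanishes identically. If it does, we are done.

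Otherwise let $z\ne0$ be a value of $\mathbf T$. By almost periodicity, there is $L$ such that every ball of radius $L$ contains a point $x$ with $|\mathbf T(x)-z|\le|z|/2$. Center the ball at $-tz$ with $t>0$. At the corresponding point the objective is at most $-t|z|^2/2+O(1)$. So the infimum is $-\infty$.

(2) Compute $\inf T_0$ by (1). If it is negative, the function is unbounded below. Otherwise, let $m$ be a common denominator of the frequencies. Reducing each coordinate modulo $2\pi m$ into $[-\pi m,\pi m]$ preserves $T_0\ge0$ and does not increase $|x|$. Hence the infimum is the minimum on this box. □

## 7 Conclusions

Zhu's undecidability theorem already holds for the product of $1+x^2+y^2$ and a cosine polynomial over any fixed totally real field of sufficiently large degree. For this class the finite optimal values are exactly the nonnegative right r.e. numbers. No algorithm finds a box that captures the optimal value approximately, and constant factor approximation on a given box is NP-hard.

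Theorem 8 shows that the result is sharp in three respects:

- The degree two of the polynomial factor cannot be lowered to one, in any dimension.
- The exponent $s$ cannot be lowered to zero, although every positive rational $s$ works for suitable fields.
- The frequencies cannot all be rational.

Two questions remain. The field degree required by Assumption 1 is large, and we have not determined the least possible degree. We also do not know whether the dimension can be lowered from two to one, since our construction uses one variable for the numerator of a quotient and the other for its denominator.

## References

[1] Cassels, J.W.S. and Swinnerton-Dyer, H.P.F. (1955): On the product of three homogeneous linear forms and indefinite ternary quadratic forms. Philosophical Transactions of the Royal Society of London, Series A, Vol. 248, pp. 73-96

[2] Chonev, V., Ouaknine, J. and Worrell, J. (2016): On the Skolem problem for continuous linear dynamical systems. Proceedings of ICALP 2016; arXiv:1506.00695

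[3] Garey, M.R. and Johnson, D.S. (1979): Computers and Intractability. Freeman, San Francisco

[4] Ge, R.P. and Qin, Y.F. (1990): The globally convexized filled functions for global optimization. Applied Mathematics and Computation, pp. 131-158

[5] Hardy, G.H. and Wright, E.M. (1979): An Introduction to the Theory of Numbers, fifth edition, Chapter XXIII. Oxford University Press

[6] Hochman, M. and Meyerovitch, T. (2010): A characterization of the entropies of multidimensional shifts of finite type. Annals of Mathematics, Vol. 171, pp. 2011-2038

[7] Laczkovich, M. (2003): The removal of π from some undecidable problems involving elementary functions. Proceedings of the American Mathematical Society, Vol. 131, pp. 2235-2240

[8] Manders, K.L. and Adleman, L. (1978): NP-complete decision problems for binary quadratics. Journal of Computer and System Sciences, Vol. 16, pp. 168-184

[9] Matiyasevich, Yu.V. (1993): Hilbert's Tenth Problem. MIT Press, Cambridge, MA

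[10] Peck, L.G. (1961): Simultaneous rational approximations to algebraic numbers. Bulletin of the American Mathematical Society, Vol. 67, pp. 197-201

[11] Poonen, B. (2014): Undecidable problems: a sampler. In: Interpreting Gödel, Cambridge University Press, pp. 211-241; arXiv:1204.0299

[12] Richardson, D. (1968): Some undecidable problems involving elementary functions of a real variable. Journal of Symbolic Logic, Vol. 33, pp. 514-520

[13] Sun, Z.-W. (2026): 27 unknowns for Hilbert's tenth problem over the rationals. Preprint, arXiv:2610.20691

[14] Tarski, A. (1951): A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley

[15] Wang, P.S. (1974): The undecidability of the existence of zeros of real elementary functions. Journal of the ACM, Vol. 21, pp. 586-589

[16] Zhu, W.: On the globally convexized filled function method for box constrained continuous global optimization. Manuscript, Fuzhou University
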